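# Minimax estimates on compressed neural networks regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $n$ normalized hidden neurons is fitted to $m$ samples after a random matrix has compressed its hidden layer to $k$ numbers. Known bounds on the excess error balance a term of order $k/m$ against a term of order $1/k$, and so stop at the rate $m^{-1/2}$. For the same networks and matrices, we construct an estimator from the compressed data by convex programming. Its excess error exceeds the approximation error of the uncompressed networks by a quantity of order at most
$$m^{-2/3}+\frac{\ln n}{k^2}+\frac{\ln n}{k\sqrt m}.$$
For Gaussian matrices, we prove that no algorithm using the compressed data can improve this order. The dependence on the size of the output weights is also sharp.

*Keywords:* Regression learning; Neural networks; Compressed projection; Minimax rate

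## 1. Introduction

The accuracy of a feedforward network trained by least squares depends on how well it approximates the regression function and on how well its weights can be estimated. Estimation is delicate when the number $n$ of neurons exceeds the sample size $m$. Two remedies have been studied extensively.

(1) **Constraining the weights.** For a general bounded dictionary, an $\ell_1$ constraint gives an error of order $\sqrt{\ln n/m}$ (see Raskutti, Wainwright, & Yu, 2011).

(2) **Compressing the features.** The $n$ features are replaced by $k$ random linear combinations. Maillard and Munos (2009, 2012) analyzed least squares on such features. Kabán (2014), Thanei, Heinze, and Meinshausen (2017) and Slawski (2018) refined the analysis.

Zhang, Li, Sun, and Ji (2015) applied compression to networks with normalized exponential neurons whose output weights have $\ell_1$ norm $O(\ln m)$. Their Theorem 3.6 bounds the excess error, with confidence $1-\delta$, by $5/2$ times the approximation error plus a quantity of order
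$$\frac{k\ln m}{m}+\frac{(\ln m)^2\ln(n/\delta)}{k}.\tag{1}$$
Like the other results above, this gives at best $m^{-1/2}$ when nothing is assumed about the input distribution.

In this paper we determine the optimal accuracy for that problem. Let the outputs be bounded by $M$, let the weights have $\ell_1$ norm at most $R\ge M$, and put
$$\Psi=\Big(\frac{M^2R}{m}\Big)^{2/3}+\frac{R^2\ln n}{k^2}+\frac{MR\ln n}{k\sqrt m}.\tag{2}$$
Our contributions are the following. (1) We prove an excess error bound of order $\Psi$, with constant one in front of the approximation error. (2) For Gaussian matrices we prove a matching lower bound against all algorithms that use the compressed data. It covers the class of Zhang et al. for all $n>m\ge3$ and all $k$ above a constant multiple of $\ln n$. (3) We show that a clipped linear combination of the compressed neurons also reaches the first term of (2), but needs a much larger $k$.

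Section 2 fixes the notation. Section 3 presents the algorithm and the bounds. Section 4 compares them with earlier work, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries on neural networks and regression learning

Let $X\subset\mathbb R^d$ be compact and let $n\ge2$. Given centers $a_1,\dots,a_n\in\mathbb R^d$ and $B>0$, the hidden neurons are
$$\phi_j(x)=\frac{e^{-B\|x-a_j\|}}{\sum_{i=1}^ne^{-B\|x-a_i\|}},\qquad j=1,\dots,n.\tag{3}$$
The vector $\phi(x)$ lies in the simplex $\Delta=\{q\in\mathbb R^n:q_j\ge0,\ \sum_jq_j=1\}$. Our upper bounds use no other property of $\phi$. The uncompressed networks set is
$$\mathcal F_R=\{c^T\phi:\|c\|_1\le R\},\qquad R\ge M>0.$$
Zhang et al. (2015) take $R=M\ln m$.

Let $\rho$ be a probability distribution on $X\times[-M,M]$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be independent draws from it. Write
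$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad f_\rho(x)=\mathbf E[y\mid x].$$
The excess error of $f$ is $\mathcal E(f)-\mathcal E(f_\rho)=\int(f-f_\rho)^2d\rho_X$.

We write $\bar u=\max\{-M,\min\{u,M\}\}$ for the clipped value of a number or function. The norm $\|\cdot\|$ is Euclidean, $\mathbb B_1$ and $\mathbb B_2$ are the $\ell_1$ and $\ell_2$ unit balls of $\mathbb R^n$, and $e_j$ are the coordinate vectors. The letter $G$ denotes a standard Gaussian vector, and $\gamma(T)=\mathbf E\sup_{a\in T}|G^Ta|$. The letter $C$ denotes positive absolute constants that may change from line to line. The absolute constants $C_0,C_1,C_2$ are fixed, with $C_0$ chosen last and sufficiently large.

## 3. Compressed regression learning algorithm

Let $A$ be a $k\times n$ matrix independent of $\mathbf z$. The variables $\sqrt kA_{ij}$ are independent and share one of the following laws:

- the standard normal law;
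- the values $\pm1$, each with probability $1/2$;
- the values $\pm\sqrt3$, each with probability $1/6$, and $0$ with probability $2/3$.

A *compressed rule* is an algorithm whose prediction at $x$ is a measurable function of $A$, of $\{(A\phi(x_i),y_i)\}_{i=1}^m$ and of $A\phi(x)$.

Fix $0<\delta<1$, put $t=\ln(6/\delta)$, and assume
$$k\ge C_0\ln(6n/\delta).\tag{4}$$
Let $A_1$ consist of the first $\lfloor k/2\rfloor$ rows of $A$. Let $S$ consist of the other $k'=\lceil k/2\rceil$ rows, multiplied by $\sqrt{k/k'}$. Put $D=S^TS-I$.

We form a rough reconstruction $p(x)$ of $\phi(x)$ and use $S$ to correct it. Two versions are treated together.

- **Decoded version.** Here $p(x)$ is the point of least Euclidean norm in $\{p\in\Delta:A_1p=A_1\phi(x)\}$, and $\theta=C_1\sqrt{\ln n/k}$.
- **Linear version.** Here $p(x)=0$ and $\theta=1$.

Let $\psi=\phi-p$ and $\tau=C_2R\sqrt{t/k}$. By (4) we may assume $\tau\le R$ and $C_1\sqrt{\ln n/k}\le\theta\le1$. The compressed networks set is
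$$\mathcal G_k=\big\{g_{c,v}=c^Tp+(Sc+v)^TS\psi:\ \|c\|_1\le R,\ \|v\|\le\tau\big\}.$$
Its members can also be written as
$$g_{c,v}=c^T\phi+(Dc+S^Tv)^T\psi.\tag{5}$$

We use the loss $\ell(u,y)=(u-y)^2-(u-\bar u)^2$. It is convex in $u$ and equals the square loss for $|u|\le M$. The estimator is
$$\hat g\in\arg\min_{g\in\mathcal G_k}\frac1m\sum_{i=1}^m\ell(g(x_i),y_i),\qquad g_{\mathbf z}=\overline{\hat g}.\tag{6}$$
Both $p(x)$ and $S\psi(x)=S\phi(x)-Sp(x)$ are determined by $A$ and $A\phi(x)$, so (6) is a compressed rule. In the linear version, $\hat g=\beta^TA\phi$ for some $\beta\in\mathbb R^k$.

We need one result on random matrices.

**Lemma 3.1** (See Liaw, Mehrabian, Plan, & Vershynin, 2017, Theorem 1.4). *Let $T\subset\mathbb B_2$ be fixed and let $\varepsilon=C(\gamma(T)+\sqrt t)/\sqrt k$. With probability at least $1-e^{-t}$,*
$$\big|\|Sa\|-\|a\|\big|\le\varepsilon\quad\text{for all }a\in T.$$
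*The same holds for $\sqrt{k/\lfloor k/2\rfloor}\,A_1$ in place of $S$.*

Apply the lemma to $\{(a\pm b)/2:a,b\in T\}$ and polarize. With the same probability,
$$|a^TDb|\le4\varepsilon+2\varepsilon^2\quad\text{for all }a,b\in T.\tag{7}$$

Next take $T_\theta=\mathbb B_2\cap(2/\theta)\mathbb B_1$. Then $\gamma(T_\theta)\le4\sqrt{\ln n}/\theta\le4\sqrt k/C_1$, so $\varepsilon\le1/2$ when $C_1$ and $C_0$ are large. Hence, with probability at least $1-e^{-t}$, no unit vector of $T_\theta$ lies in $\ker A_1$. In the decoded version we have $A_1\psi(x)=0$ and $\|\psi(x)\|_1\le2$, and therefore
$$\|\psi(x)\|\le\theta\quad\text{for all }x\in X.\tag{8}$$
In the linear version (8) always holds. Until Theorem 3.6 we fix $A_1$ satisfying (8). This does not change the law of $S$.

The event $\Omega=\{\sup_{a\in T_\theta}\|Sa\|\le2\}$ also has probability at least $1-e^{-t}$. The set $T_\theta$ contains every $e_j$ and every $\psi(x)/\theta$. Thus on $\Omega$,
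$$\|Se_j\|\le2,\qquad\|S\psi(x)\|\le2\theta,\qquad|g(x)|\le7R\quad(g\in\mathcal G_k).\tag{9}$$

We first estimate the approximation error.

**Theorem 3.2.** *With probability at least $1-e^{-t}$,*
$$\inf_{g\in\mathcal G_k}\mathcal E(g)\le\inf_{f\in\mathcal F_R}\mathcal E(f)+\frac{CR^2\theta^2}{k}.$$

**Proof.** Let $f^*=c^{*T}\phi$, with $\|c^*\|_1\le R$, minimize $\mathcal E$ over $\mathcal F_R$. Put $\Sigma=\mathbf E\psi\psi^T$ and $w=\mathbf E[(f^*(x)-y)\psi(x)]$. By (5), with $u=Dc^*+S^Tv$,
$$\mathcal E(g_{c^*,v})-\mathcal E(f^*)=u^T\Sigma u+2w^Tu.\tag{10}$$

Let $s=\lceil t\rceil$. Let $V$ be spanned by $w$ and by eigenvectors for the $\min\{s,n\}$ largest eigenvalues of $\Sigma$. Let $\Pi$ be the orthogonal projection onto $V$. Since $\operatorname{tr}\Sigma\le\theta^2$, the matrix
$$H=\theta^{-1}\sqrt s\,(I-\Pi)\Sigma^{1/2}$$
has operator norm at most $1$ and Frobenius norm at most $\sqrt s$. Hence the set
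$$T=H\mathbb B_2\cup\big(\mathbb B_2\cap(V+\mathbb Rc^*)\big)$$
lies in $\mathbb B_2$, does not depend on $S$, and has $\gamma(T)\le\sqrt s+\sqrt{s+2}$. By (7) and (4), with probability at least $1-e^{-t}$,
$$|a^TDb|\le\eta:=C\sqrt{t/k}\le\tfrac12\quad\text{for all }a,b\in T.$$

On this event $I+\Pi D\Pi$ is invertible on $V$, and its inverse has norm at most $2$. Define
$$h=-(I+\Pi D\Pi)^{-1}\Pi Dc^*\in V,\qquad v=Sh.$$
Then $\|h\|\le2\eta R\le R$ and $\|v\|\le\sqrt{1+\eta}\,\|h\|\le3\eta R$. We choose $C_2$ so that $3\eta R\le\tau$. Then $g_{c^*,v}\in\mathcal G_k$.

Now $u=h+D(c^*+h)$, and $\Pi u=0$ by the choice of $h$. Thus $w^Tu=0$ and $u=(I-\Pi)D(c^*+h)$. Consequently (10) equals
$$\frac{\theta^2}{s}\|H^TD(c^*+h)\|^2\le\frac{\theta^2}{s}(2\eta R)^2\le\frac{CR^2\theta^2}{k}.\qquad\square$$

The small correction $v$ has two effects:

(1) It cancels the linear term in (10). This gives the leading constant one even when $f_\rho\notin\mathcal F_R$.

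(2) It cancels the error in the leading eigendirections. This removes the factor $\ln(1/\delta)$ from the approximation error.

We turn to the sample error. We measure the size of $\mathcal G_k$ by the following quantity.

**Definition 1.** The *Wills functional* of a nonempty bounded set $U\subset\mathbb R^m$ is
$$\mathcal W(U)=\mathbf E\exp\sup_{u\in U}\Big(G^Tu-\frac{\|u\|^2}2\Big)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(w,U)^2/2}\,dw.$$

**Lemma 3.3** (See Mourtada, 2023, Theorems 1.2 and 4.1). *If $F:U\to\mathbb R^m$ is 1-Lipschitz, then $\mathcal W(F(U))\le\mathcal W(U)$.*

For a set $\mathcal G$ of functions, write $\mathcal G(\mathbf x)=\{(g(x_i))_{i=1}^m:g\in\mathcal G\}$.

**Theorem 3.4.** *Let $M=1$. Let $\mathcal G$ be a fixed, finite-dimensional, compact convex set of measurable functions bounded by $b\ge1$. Define $g_{\mathbf z}$ by (6) with $\mathcal G$ in place of $\mathcal G_k$. With probability at least $1-2e^{-t}$,*
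$$\mathcal E(g_{\mathbf z})-\inf_{g\in\mathcal G}\mathcal E(g)\le\frac{120}{m}\ln\mathbf E_{\mathbf x}\mathcal W(\mathcal G(\mathbf x))+\frac{132\,bt}{m}.$$

The proof combines the curvature of $\ell$ with symmetrization and Lemma 3.3. It is given in Appendix A.

**Theorem 3.5.** *Let $M=1$. With probability at least $1-2e^{-t}$ over $S$, the event $\Omega$ occurs and*
$$\ln\mathbf E_{\mathbf x}\mathcal W(\mathcal G_k(\mathbf x))\le C\Big(R^{2/3}m^{1/3}+\frac{R^2\theta^2m}{k}+R\theta\sqrt{\frac{m\ln n}{k}}+t\Big).$$

No term of this bound grows with $k$. The proof, in Appendix B, uses (5) to treat $\mathcal G_k$ as a small random perturbation of $\mathcal F_R$.

These three theorems give the main estimate.

**Theorem 3.6.** *Assume (4). For every network (3) and every $\rho$, the decoded version satisfies*
$$\mathcal E(g_{\mathbf z})-\mathcal E(f_\rho)\le\inf_{f\in\mathcal F_R}\{\mathcal E(f)-\mathcal E(f_\rho)\}+C\Big(\Psi+\frac{MR\ln(6/\delta)}{m}\Big)$$
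*with probability at least $1-\delta$ over $A$ and $\mathbf z$, where $\Psi$ is given by (2). The linear version satisfies the same bound with $\Psi$ replaced by*
$$\Big(\frac{M^2R}{m}\Big)^{2/3}+\frac{R^2}{k}+MR\sqrt{\frac{\ln n}{km}}.$$

**Proof.** Dividing $y$, $R$ and all functions by $M$, we may assume $M=1$. Combine (8) with Theorems 3.2 and 3.5. Then apply Theorem 3.4 conditionally on $A$, with $b=7R$ from (9). The total failure probability is at most $6e^{-t}=\delta$, and we obtain
$$\mathcal E(g_{\mathbf z})-\inf_{f\in\mathcal F_R}\mathcal E(f)\le C\Big(\Big(\frac Rm\Big)^{2/3}+\frac{R^2\theta^2}{k}+R\theta\sqrt{\frac{\ln n}{km}}+\frac{Rt}{m}\Big).$$
Substitute the two values of $\theta$ and undo the scaling. $\square$

The next theorem shows that the first bound cannot be improved and that the decoder is needed. In both parts, $\rho$ is fixed before $A$ is drawn.

**Theorem 3.7.** *For every $n\ge2$ there is a network (3) with the following properties.*

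*(i) Let $A$ be Gaussian, $n>m$ and $k\ge C_0\ln n$. Suppose that $k\le n^{2/5}$ or $R\le6Mm^{1/16}$. For every compressed rule $g$ there is a distribution $\rho$ with $f_\rho\in\mathcal F_R$ such that*
$$\operatorname{Prob}\big\{\mathcal E(g)-\mathcal E(f_\rho)\ge C^{-1}\min\{M^2,\Psi\}\big\}\ge\frac1{10}.$$

*(ii) Let $A$ have any law and let $n>4k$. For every algorithm whose output $g$ has the form $\beta^TA\phi$, clipped or not, there is a distribution $\rho$ with $f_\rho\in\mathcal F_R$ such that $\mathcal E(g)-\mathcal E(f_\rho)\ge M^2/(144k)$ with probability at least $1/2$.*

The difficulty in (i) is that the rule knows $A$ and observes $A\phi(x)$ exactly. In Appendix C we construct inputs, independent of $A$, whose images imitate Gaussian noise. We then correlate these inputs so that they conceal the relevant neurons.

**Corollary 3.8.** *Let $R=M\ln m$, $n>m\ge3$ and $k\ge C_0\ln(120n)$, and let $A$ be Gaussian. Consider the smallest excess error that a compressed rule can guarantee with probability $0.95$, for all networks (3) and all $\rho$ with $f_\rho\in\mathcal F_R$. Up to absolute constant factors, it equals*
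$$M^2\min\Big\{1,\ \Big(\frac{\ln m}{m}\Big)^{2/3}+\frac{(\ln m)^2\ln n}{k^2}+\frac{\ln m\,\ln n}{k\sqrt m}\Big\}.$$

**Proof.** For the upper bound take $\delta=1/20$ in Theorem 3.6. Here $MR/m\le(M^2R/m)^{2/3}$, and a clipped function has excess error at most $4M^2$. The lower bound follows from Theorem 3.7(i), since $\ln m\le6m^{1/16}$. $\square$

## 4. Related work

We now compare these bounds with earlier ones and identify the ideas we have borrowed.

### 4.1. Comparison with generalization bounds for regression

Without compression, the exponent $2/3$ is implicit in the entropy estimates of Ball and Pajor (1990) for convex hulls of vectors with decreasing norms. Entropy bounds for convex hulls were applied to the Lasso by van de Geer and Lederer (2013). We do not claim the uncompressed exponent as new. Our result is that it survives compression, at the exact cost given by the last two terms of (2).

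The loss $\ell$ is a version of the Lipschitzified square loss of Gerchinovitz and Yu (2014). The symmetrization with a negative quadratic term in Appendix A follows Liang, Rakhlin, and Sridharan (2015). Combining Šidák's inequality with Santaló-type duality, as in Appendix B, is a classical device of convex geometry (see Gluskin, 1989).

### 4.2. Comparison with the work of Zhang et al. and of Maillard and Munos

Under (4), with $M=1$ and $R=\ln m$, the remainder in Theorem 3.6 is at most a constant multiple of (1). When (4) fails, (1) is at least of constant order. The factor $5/2$ is replaced by $1$.

Zhang et al. define their compressed set both without and with the constraint $\|\beta\|_1\le M\ln m$. With the constraint and a discrete matrix, all its members are bounded by $M\sqrt{3/k}\ln m$. They then cannot approximate a target of size $M$ when $k\gg(\ln m)^2$. We compare with their bound as stated, and our proofs do not use it.

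Maillard and Munos (2009) obtain the rate $\ln m/\sqrt m$ with $k$ of order $\sqrt m$. Kabán (2014), Thanei et al. (2017) and Slawski (2018) sharpen the compression error for fixed designs, in part by using the spectrum of the design. Their bounds retain a variance of order $k/m$ and a worst-case compression error of order $1/k$. These results need only Euclidean norm bounds, so they cover more dictionaries than ours. On the networks (3), Theorem 3.6 improves both terms with no assumption on the spectrum.

### 4.3. Comparison with nonlinear decoding of sketches

Daniely, Lazic, Singer, and Talwar (2016) showed that a nonlinear layer allows shorter sketches when learning from sparse binary inputs. Larsen, Pagh, and Tětek (2021) showed that a median of three hashed sketches estimates one inner product $c^Tq$ with mean squared error $O(\|c\|_1^2\|q\|_1^2/k^2)$. These are the closest precedents for our second term. Neither determines a minimax regression error. The bound of Larsen et al. has no factor $\ln n$, and we do not claim that Gaussian matrices are the best possible sketches.

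Estimate (8) is the classical bound on random sections of the $\ell_1$ ball (see Liaw et al., 2017, Section 2.4). Correcting a rough reconstruction by a linear function of its residual is the idea of the debiased Lasso (Zhang & Zhang, 2014; Javanmard & Montanari, 2018). Our use of (7) in Theorem 3.2 is close to the matrix product bounds of Cohen, Nelson, and Woodruff (2016).

The lower bound uses soft covering (Wyner, 1975) and geometrically weighted sums of random columns, as in the codes of Venkataramanan, Sarkar, and Tatikonda (2014). To our knowledge, the three-term rate (2) and its matching lower bound are new.

## 5. Examples and analysis

The comparisons in this section are computed from the theorems; we report no simulations. Let $M=1$ and $R=\ln m$, let $n>m$ be polynomial in $m$, and fix $\delta$. Table 1 gives the best order of each bound and the width at which it is reached.

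**Table 1.** Orders of width and error.

| Bound | Width $k$ | Error term | Factor on approximation error |
|---|---|---|---|
| Zhang et al. (2015) | $m^{1/2}\ln m$ | $m^{-1/2}(\ln m)^2$ | $5/2$ |
| Theorem 3.6, linear | $m^{2/3}(\ln m)^{4/3}$ | $(\ln m/m)^{2/3}$ | $1$ |
| Theorem 3.6, decoded | $m^{1/3}(\ln m)^{7/6}$ | $(\ln m/m)^{2/3}$ | $1$ |

The decoded version improves the error and the width at the same time. By Corollary 3.8, for Gaussian matrices its error is optimal and no width of smaller order attains that error.

In general, put $s=(R^2m/M^2)^{1/3}$. The first term of (2) dominates exactly when $k$ is at least of order $s\sqrt{\ln n}+\sqrt s\,\ln n$. The third term matters for very wide networks. For example, if $R=M$, $k=m^{3/4}$ and $\ln n=m^{2/3}$, it dominates and the minimax rate is $m^{-7/12}$.

## 6. Conclusions

We have determined, up to absolute constants, the minimax excess error of regression with Gaussian-compressed normalized networks. The upper bound also holds for the two standard discrete matrices and for regression functions outside the networks set.

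The results have three limits. The lower bound is a worst case over networks and uses input dimension $d=n$, so particular networks may allow faster rates. We have not shown that the dependence on $\delta$ is optimal. Finally, training and decoding solve convex programs with at least $n$ variables, so the saving concerns the number of features measured or stored, not the running time.

## Appendix A. Proof of Theorem 3.4

**Proof.** Let $P$ and $P_m$ denote the true and empirical averages. Let $g_0$ minimize $\mathcal E$ over $\mathcal G$, and put
$$h_g=\bar g-\bar g_0,\qquad d_g=(\bar g-y)^2-(\bar g_0-y)^2.$$

Since $\partial_u\ell(u,y)=2(\bar u-y)$, we have
$$\ell(u',y)-\ell(u,y)-\partial_u\ell(u,y)(u'-u)=2\int_u^{u'}(\bar s-\bar u)\,ds\ge(\bar u'-\bar u)^2.$$
First-order optimality of $\hat g$ on the convex set $\mathcal G$ therefore gives $P_m\ell(\hat g,y)+P_mh_{\hat g}^2\le P_m\ell(g_0,y)$. Also,
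$$\ell(g,y)=(\bar g-y)^2+r_g,\qquad0\le r_g:=2(\bar g-y)(g-\bar g)\le4|g-\bar g|.$$
Hence $P_md_{\hat g}+P_mh_{\hat g}^2\le P_mr_{g_0}$. It follows that
$$\mathcal E(g_{\mathbf z})\le\mathcal E(\bar g_0)+P_mr_{g_0}+Z,\qquad Z=\sup_{g\in\mathcal G}\{(P-P_m)d_g-P_mh_g^2\}.$$

Let $\nu=P(g_0-\bar g_0)^2$. Then $0\le r_{g_0}\le4b$ and $Pr_{g_0}^2\le16\nu$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$P_mr_{g_0}\le Pr_{g_0}+\sqrt{32\nu t/m}+4bt/m\le Pr_{g_0}+\nu+12bt/m.$$
Since $\mathcal E(\bar g_0)+Pr_{g_0}+\nu=\mathcal E(g_0)$, we get
$$\mathcal E(g_{\mathbf z})\le\mathcal E(g_0)+Z+12bt/m.\tag{A.1}$$

To bound $Z$, put $u_g=d_g+h_g^2/2$. At each point $(x,y)$, the value of $u_g$ is a 6-Lipschitz function of $g(x)$, and $|u_g|\le6|h_g|$. Thus
$$Z=\sup_g\Big\{(P-P_m)u_g-\tfrac12(P+P_m)h_g^2\Big\}\le\sup_g\Big\{(P-P_m)u_g-\tfrac1{72}(P+P_m)u_g^2\Big\}.$$
In $\mathbf Ee^{mZ/120}$, use Jensen's inequality to replace $P$ by the empirical average of an independent sample. Swapping corresponding points of the two samples leaves the quadratic term unchanged and introduces independent signs $\epsilon_i$ in the linear term. Separating the two samples by the Cauchy–Schwarz inequality gives
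$$\mathbf Ee^{mZ/120}\le\mathbf E\exp\sup_g\sum_{i=1}^m\Big(\frac{\epsilon_iu_g(x_i,y_i)}{60}-\frac{u_g(x_i,y_i)^2}{4320}\Big).$$

By Jensen's inequality again, we may replace $\epsilon_i$ by $\sqrt{\pi/2}\,\epsilon_i|G_i|$. Let $a=\sqrt{\pi/2}/60$. Since $a^2/2\le1/4320$, the right side is at most the expected Wills functional of $\{(au_g(x_i,y_i))_i:g\in\mathcal G\}$. Since $6a\le1$, this set is a 1-Lipschitz image of $\mathcal G(\mathbf x)$. Lemma 3.3 gives
$$\mathbf Ee^{mZ/120}\le\mathbf E_{\mathbf x}\mathcal W(\mathcal G(\mathbf x)).$$
By Markov's inequality, $Z\le(120/m)(\ln\mathbf E_{\mathbf x}\mathcal W(\mathcal G(\mathbf x))+t)$ with probability at least $1-e^{-t}$. Insert this in (A.1). $\square$

## Appendix B. Proof of Theorem 3.5

We use two classical inequalities.

- *Ball's functional Santaló inequality* (see Artstein-Avidan, Klartag, & Milman, 2004). If $f$ is even and convex on $\mathbb R^m$, $0<\int e^{-f}<\infty$, and $\mathcal Lf$ is its Legendre transform, then $\int e^{-f}\int e^{-\mathcal Lf}\le(2\pi)^m$.
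- *The Khatri–Šidák inequality* (Khatri, 1967; Šidák, 1967). If $K$ is closed, convex and symmetric, then $\operatorname{Prob}\{G\in K,\ |a^TG|\le r\}\ge\operatorname{Prob}\{G\in K\}\operatorname{Prob}\{|a^TG|\le r\}$.

**Proof.** Fix $\mathbf x$ and $S$. The set $U=\mathcal G_k(\mathbf x)$ is compact, convex and symmetric. Let $h_U(w)=\sup_{u\in U}w^Tu$. The Legendre transform of $\operatorname{dist}(\cdot,U)^2/2$ is $\|\cdot\|^2/2+h_U$. The first inequality therefore gives
$$\mathcal W(U)\le1\big/\mathbf E_Ge^{-h_U(G)}.\tag{B.1}$$

Put $\Phi_j=(\phi_j(x_i))_{i=1}^m$ and $\xi=\sum_iG_i\psi(x_i)$. Then $\sum_j\|\Phi_j\|^2\le m$, and (5) gives
$$h_U(G)\le R\max_j|G^T\Phi_j|+F(G),\qquad F(G)=R\|D\xi\|_\infty+\tau\|S\xi\|.$$
The function $F$ is a seminorm, so $\{F\le2\mathbf E_GF\}$ is a symmetric convex set of Gaussian measure at least $1/2$.

For every $r>0$ we have $\operatorname{Prob}\{|G_1|\le r\}\ge e^{-20/r^2}$. This follows from Chebyshev's inequality for $r\ge2$ and from the lower bound $r/10$ for $r<2$. Applying the Khatri–Šidák inequality once for each $j$, we obtain
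$$\operatorname{Prob}\{h_U(G)\le Rr+2\mathbf E_GF\}\ge\tfrac12e^{-20m/r^2}.$$

Choose $r=(m/R)^{1/3}$, and define $Y=\mathbf E_G\|D\xi\|_\infty/(\theta\sqrt m)$. On $\Omega$, (9) gives $\mathbf E_G\|S\xi\|\le2\theta\sqrt m$. Hence, by (B.1),
$$\ln\mathcal W(U)\le\ln2+21R^{2/3}m^{1/3}+4\tau\theta\sqrt m+2R\theta\sqrt m\,Y\quad\text{on }\Omega.\tag{B.2}$$
The third term satisfies $4\tau\theta\sqrt m\le C(R^2\theta^2m/k+t)$.

It remains to bound $Y$. Keep $\mathbf x$ fixed and let $S$ be random. For a unit vector $a$, the variable $e_j^TDa$ is an average of $k'$ independent centered variables with bounded subexponential norm. Thus
$$\mathbf E_Se^{s\|Da\|_\infty}\le2ne^{Cs^2/k}\quad\text{for }0\le s\le k/C.$$
Since $\mathbf E_G\|\xi\|\le\theta\sqrt m$, the variable $Y$ is at most an average of $\|Da\|_\infty$ over unit vectors $a$, with weights that do not depend on $S$. By Jensen's inequality, $\mathbf E_Se^{sY}$ obeys the same bound.

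On $\Omega$ we also have $\|D\xi\|_\infty\le2\|S\xi\|+\|\xi\|$, so $Y\le5$. This handles $s>k/C$. After enlarging $C$,
$$\mathbf E_S\mathbf 1_\Omega e^{sY}\le2ne^{Cs^2/k}\quad\text{for all }s\ge0.$$
Apply this at $s'=s+\sqrt{k\ln n}$ and use Hölder's inequality:
$$\mathbf E_S\mathbf 1_\Omega e^{sY}\le\big(2ne^{Cs'^2/k}\big)^{s/s'}\le\exp\Big(Cs\sqrt{\frac{\ln n}k}+\frac{Cs^2}k\Big).$$

Take $s=2R\theta\sqrt m$, integrate over $\mathbf x$, and apply Markov's inequality in $S$. On $\Omega$, outside an event of probability at most $e^{-t}$,
$$\ln\mathbf E_{\mathbf x}e^{sY}\le CR\theta\sqrt{m\ln n/k}+CR^2\theta^2m/k+t.$$
Together with (B.2) and $\operatorname{Prob}(\Omega)\ge1-e^{-t}$, this proves the theorem. $\square$

## Appendix C. Proof of Theorem 3.7

By scaling, let $M=1$. We write TV for total variation distance. It is enough to prove each bound for a random $\rho$ drawn independently of $A$, since averaging then gives a fixed $\rho$.

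### C.1. The network and part (ii)

Take $d=n$, $X=\mathbb B_2$ and $a_j=e_j$. At the origin, the map $x\mapsto(\|x-e_j\|)_j$ has value $\mathbf 1=(1,\dots,1)^T$ and Jacobian $-I$. It therefore has a continuous inverse near $\mathbf 1$. For $B$ large, each $q\in\Delta$ determines a point $x(q)\in X$ with
$$\|x(q)-e_j\|=1-\frac1B\ln\Big(\frac{q_j}2+\frac1{2n}\Big),\qquad\text{so that}\qquad\phi(x(q))=\frac q2+\frac{\mathbf 1}{2n}.$$
Given $A$, observing $A\phi(x(q))$ is equivalent to observing $Aq$.

Suppose $q_n=0$ and $\|b\|_1\le R/4$. Then $b^Tq=c^T\phi(x(q))$ for $c=2b-2(\mathbf 1^Tb)e_n$, and $\|c\|_1\le R$. We may thus specify $\rho$ by a law for $q$ with $q_n=0$ and by such a vector $b$, provided $|b^Tq|\le1$. The label $y\in\{-1,1\}$ has conditional mean $b^Tq$.

For part (ii), let $q$ be uniform on $e_1,\dots,e_{4k}$, and let $b=e_J/4$ with $J$ uniform on $\{1,\dots,4k\}$. The values of the functions $\beta^TA\phi$ at these $4k$ inputs form a subspace of $\mathbb R^{4k}$ of dimension at most $k$. Its projection $\Pi$ satisfies $\sum_j\|\Pi e_j\|^2\le k$. So with probability at least $1/2$ we have $\|\Pi e_J\|^2\le1/2$, and $e_J/4$ is then at distance more than $1/6$ from the subspace. If clipping changes any value, the error at that input is at least $3/4$. In either case the excess error is at least $1/(36\cdot4k)$. This proves (ii).

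### C.2. Reduction of part (i) and the first term

Let $\Psi_1,\Psi_2,\Psi_3$ be the three terms of (2). At $R=1$ each is at most $1$. If their maximum exceeds $1$, decrease $R$ until it equals $1$; this preserves the hypotheses. We may therefore assume $\max_i\Psi_i\le1$, and it suffices to prove a lower bound of order $\max_i\Psi_i$.

We use the following form of Assouad's argument.

**Lemma C.1.** *Let $\omega$ be uniform on $\{-1,1\}^N$. Given $\omega$, observe $m$ independent pairs $(i,y)$, where $i$ is uniform on $\{1,\dots,N\}$ and $y\in\{-1,1\}$ has mean $a\omega_i$. Side information independent of $\omega$ and of these pairs is allowed. If $0<a\le1/4$ and $ma^2\le N/16$, then any estimate of $\omega$ has at least $N/6$ wrong coordinates with probability at least $1/5$.*

**Proof.** Changing one coordinate of $\omega$ changes the law of the observations by Kullback–Leibler divergence
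$$\frac mN\,a\ln\frac{1+a}{1-a}\le\frac{3ma^2}{N}\le\frac3{16}.$$
By Pinsker's inequality, the TV distance is below $1/3$. So each coordinate is wrong with probability at least $1/3$. A variable in $[0,1]$ with mean at least $1/3$ is at least $1/6$ with probability at least $1/5$. $\square$

Since $\Psi_1\le1$, we have $N=\lceil R^{2/3}m^{1/3}\rceil\le m<n$. Let $q$ be uniform on $e_1,\dots,e_N$, and take $b=a\sum_{i\le N}\omega_ie_i$ with $a=R/(4N)$. Apply Lemma C.1 to the signs of the predictions. With probability at least $1/5$, the excess error is at least $a^2/6\ge\Psi_1/C$.

If $k>n^{2/5}$, then $\ln n/k\le Cm^{-3/8}$, and $R\le6m^{1/16}$ by hypothesis. Hence
$$\Psi_2+\Psi_3\le C(R^2m^{-3/4}+Rm^{-7/8})\le C\Psi_1,$$
and the proof is complete. From now on assume $C_0\ln n\le k\le n^{2/5}$. By the choice of $C_0$, we may take $n$ larger than any given absolute constant.

### C.3. Inputs that imitate Gaussian noise

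**Lemma C.2.** *Let $Z_1,\dots,Z_K$ be independent with law $\mathcal N(0,\Lambda)$, and let $\Gamma$ be positive definite. Then*
$$\mathbf E\,\mathrm{TV}\Big(\frac1K\sum_j\mathcal N(Z_j,\Gamma),\ \mathcal N(0,\Gamma+\Lambda)\Big)\le\sqrt{\frac{\det(\Gamma+\Lambda)}{K\det\Gamma}}.$$

**Proof.** Let $f_z$ be the density of $\mathcal N(z,\Gamma)$, and let $f=\mathbf Ef_{Z_1}$. By independence, the expected $\chi^2$ divergence of the mixture from $f$ is at most $K^{-1}\mathbf E\int f_{Z_1}^2/f$. Choose coordinates in which $\Gamma=I$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Gaussian integration gives $\mathbf E\int f_{Z_1}^2/f=\prod_i(1+\lambda_i)$. Conclude with $\mathrm{TV}\le\sqrt{\chi^2}$ and Jensen's inequality. $\square$

Put
$$\kappa=\frac{\ln n}{20k}\le\frac1{20},\qquad\sigma^2=\frac{\kappa}{16k},\qquad\mathcal I=\{1,\dots,\lfloor n/2\rfloor\}.$$
We will use the elementary bound $\mathrm{TV}(\mathcal N(w,\sigma^2I),\mathcal N(0,\sigma^2I))\le\|w\|/(2\sigma)$.

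**Lemma C.3.** *There are a random vector $\zeta\in\Delta$, supported on the coordinates in $\mathcal I$ and independent of $A$, and a vector $\mu_A$ depending only on $A$, such that*
$$\mathbf E_A\mathrm{TV}\big(\operatorname{Law}(A\zeta\mid A),\ \mathcal N(\mu_A,\sigma^2I)\big)\le Cn^{-1/20}.$$

**Proof.** Let $L=80k$, $w_j=(\kappa/4)(1-\kappa)^{j/2}$ and $\sigma_j^2=\sigma^2(1-\kappa)^j$. Draw $i_0,\dots,i_{L-1}$ independently and uniformly from $\mathcal I$, and set
$$\zeta'=\sum_{j<L}w_je_{i_j}.$$
Its total mass is $w=\sum_{j<L}w_j\le1/2$.

We have $w_j^2/k+\sigma_{j+1}^2=\sigma_j^2$ and $(1-\kappa)^{-k}\le n^{1/10}$. By Lemma C.2, the conditional law of $w_jAe_{i_j}+\sigma_{j+1}G$ given $A$ is within expected TV distance $2n^{-9/20}$ of the law of $\sigma_jG$. Given $A$, the summands of $A\zeta'$ are independent, and convolution does not increase TV. Telescoping over $j$ gives
$$\mathbf E_A\mathrm{TV}\big(\operatorname{Law}(A\zeta'+\sigma_LG\mid A),\ \mathcal N(0,\sigma^2I)\big)\le2Ln^{-9/20}\le Cn^{-1/20}.\tag{C.1}$$
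Here $\sigma_L\le\sigma n^{-2}\le n^{-2}/2$.

To supply the small term $\sigma_LG$, take independent standard normal variables $G_j'$ and put
$$\zeta''=\frac{1-w}{8k}\sum_{j\le8k}e_j+n^{-2}\sum_{j\le4k}G_j'(e_{2j}-e_{2j-1}),\qquad\mu_A=A\,\mathbf E\zeta''.$$
The coordinates of $\zeta'+\zeta''$ sum to $1$. By Chebyshev's inequality, they are all nonnegative except with probability at most $4k(16k)^2n^{-4}\le C/n$. Let $\zeta=\zeta'+\zeta''$ when they are, and let $\zeta=e_1$ otherwise.

The singular values of a standard Gaussian $k\times4k$ matrix lie in $[\sqrt k-r,\,3\sqrt k+r]$ with probability at least $1-2e^{-r^2/2}$ (Davidson & Szarek, 2001). Take $r=\sqrt k/2$. Except with probability $2n^{-1/8}$, the conditional covariance of $A\zeta''$ lies between $n^{-4}I/4$ and $25n^{-4}I$.

For such $A$, the vector $A\zeta''$ has the law of $\mu_A+\sigma_LG+\xi$, where $\xi$ is an independent centered Gaussian vector with $\mathbf E\|\xi\|\le5\sqrt k\,n^{-2}$. Use (C.1) to replace $A\zeta'+\sigma_LG$ by $\sigma G$. Removing $\xi$ then costs at most $\mathbf E\|\xi\|/(2\sigma)\le C/n$ in TV. Adding the errors proves the lemma. $\square$

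### C.4. The second term

Fix two distinct indices $j(1),j(-1)$ outside $\mathcal I\cup\{n\}$, and let $\alpha=\sigma/10$. Generate each input from a fresh copy of $\zeta$ and an independent fair sign $\omega$, and take
$$q=(1-\alpha)\zeta+\alpha e_{j(\omega)},\qquad b=\frac R8(e_{j(1)}-e_{j(-1)}).$$
Then $b^Tq=R\alpha\omega/8$. This is admissible because $R^2\sigma^2=\Psi_2/320\le1$.

By Markov's inequality, with probability at least $1/2$ over $A$, the distance in Lemma C.3 is at most $1/10$ and $\|A(e_{j(1)}-e_{j(-1)})\|\le3$. For such $A$, the laws of $Aq$ given $\omega=1$ and given $\omega=-1$ are within TV distance
$$\frac2{10}+\frac{3\alpha}{2(1-\alpha)\sigma}\le\frac12.$$
Whatever the training sample, the prediction is a function of $Aq$. Its sign therefore differs from $\omega$ on inputs of probability at least $1/4$. The excess error is at least $(R\alpha/8)^2/4\ge\Psi_2/C$.

### C.5. The third term

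We may assume that $\Psi_3$ is the largest term. From $\Psi_3\ge\Psi_1$ we get $m\Psi_3\ge1$. From $\Psi_3\ge\Psi_2$ we get $R\sqrt m\le k$, and so $m\Psi_3\le\ln n$. Put $N=\lceil m\Psi_3\rceil\le2m\Psi_3\le2\ln n$.

*Construction.* Draw $\omega_1,\dots,\omega_N$ as independent fair signs and set $\omega_{N+i}=-\omega_i$. In $\mathbb R^{2N}$, the vectors $u=\omega/\sqrt{2N}$ and $v=\mathbf 1/\sqrt{2N}$ are orthonormal. The matrix
$$Q=I+\kappa(vv^T-uu^T)$$
has nonnegative entries and row sums $1+\kappa$. Define $\alpha,\beta>0$ by
$$\alpha+\beta(1+\kappa)=1,\qquad\frac{\alpha^2N}{k}=\beta^2\sigma^2(2\kappa-\kappa^2).\tag{C.2}$$
Then $\alpha/\beta=(\kappa/4)\sqrt{(2-\kappa)/N}$ and $1/2\le\beta\le1$. Hence $\kappa/(8\sqrt N)\le\alpha\le\kappa/(2\sqrt N)$.

Fix $K=\lfloor n/5\rfloor$ disjoint ordered pairs of indices outside $\mathcal I\cup\{n\}$, and choose one pair $(J(1),J(-1))$ uniformly. With independent copies $\zeta_1,\dots,\zeta_{2N}$ of $\zeta$, define
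$$q^{(i)}=\beta\sum_{j=1}^{2N}Q_{ij}\zeta_j+\alpha e_{J(\omega_i)}\in\Delta,\qquad b=\frac R8(e_{J(1)}-e_{J(-1)}).$$
Let the input be $q^{(i)}$ with $i$ uniform on $\{1,\dots,2N\}$. This random $\rho$ is independent of $A$.

We have $b^Tq^{(i)}=a\omega_i$ with $a=R\alpha/8$. Since $R\kappa=\sqrt m\,\Psi_3/20$,
$$\Psi_3/C\le a^2\le\Psi_3/16.$$
In particular, $a\le1/4$ and $ma^2\le N/16$.

*The compressed inputs nearly conceal $\omega$.* Let $V$ be the $2N\times k$ matrix with rows $Aq^{(i)}-\beta(1+\kappa)\mu_A$. Replace the vectors $A\zeta_j$ by conditionally independent $\mathcal N(\mu_A,\sigma^2I)$ vectors. By Lemma C.3, this changes the law of $(A,\omega,V)$ by at most $CNn^{-1/20}$ in TV.

After the replacement, the law of $V$ given $(A,\omega)$ is a uniform mixture of $K$ Gaussian laws, one for each pair. In each of them the $k$ columns are independent with covariance
$$\Gamma=\beta^2\sigma^2Q^2.$$
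For fixed $\omega$, the $K$ centers are independent centered Gaussian matrices, because they use disjoint columns of $A$. By (C.2), the columns of each center are independent with covariance
$$\Lambda=\frac{\alpha^2}{k}\big(\mathbf 1_{\{\omega_i=\omega_j\}}\big)_{i,j}=\beta^2\sigma^2(2\kappa-\kappa^2)(uu^T+vv^T).$$
The eigenvalues of $Q$ are $1-\kappa$ on $u$, $1+\kappa$ on $v$, and $1$ on their orthogonal complement. Therefore
$$\Gamma+\Lambda=\beta^2\sigma^2(I+4\kappa vv^T),$$
which does not depend on $\omega$.

For the whole matrix $V$, the determinant ratio in Lemma C.2 is
$$\Big(\frac{1+4\kappa}{(1-\kappa^2)^2}\Big)^k\le e^{5\kappa k}=n^{1/4}.$$
So the true law of $(A,\omega,V)$ is within TV distance
$$Cn^{-1/20}\ln n+Cn^{-3/8}\le\frac1{10}$$
of a law under which $A$, $\omega$ and $V$ are independent.

*Conclusion.* Give the rule $A$, $V$, and the index and label of every training point. These determine everything it is allowed to use. The conditional law of the indices and labels depends only on $\omega$. An observation $(N+i,y)$ can be recoded as $(i,-y)$, and the record of whether it was recoded is independent side information.

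Under the independent law, Lemma C.1 therefore applies to the signs of the predictions at $q^{(1)},\dots,q^{(N)}$. Under the true law, at least $N/6$ of these signs are wrong with probability at least $1/5-1/10=1/10$. On that event the excess error is at least $a^2/12\ge\Psi_3/C$. This completes the proof of Theorem 3.7. $\square$
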